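# Separating Merger Efficiencies from Market Power without a Model of Conduct

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when prices and quantities reveal marginal costs if all we know about conduct is that firms respond to the instruments only through profits. This restriction is compatible with every equilibrium level of collusion in a dynamic game. First, we show that a product's constant marginal cost is identified if and only if demand shifters generate a *balanced rotation*, which scales its price and quantity in inverse proportion. Second, under support conditions, such rotations identify distributions of costs and markups when demand is unknown and unobservables have any dimension. Merger efficiencies can then be measured however the merger changes conduct, which overcomes the Corts critique.

## 1 Introduction

Whether mergers lower costs is a central question for antitrust policy. Prices alone cannot answer it, because a merger that saves costs may also help firms coordinate (Williamson, 1968; Miller and Weinberg, 2017). Costs are rarely observed, so they are usually inferred from a model of how firms compete. Yet how firms compete is one of the things the merger may have changed.

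Aryal, Chattopadhyaya, and Ciliberto (2025), henceforth ACC, address this problem by linking difference-in-differences (DiD) to a model with a conduct parameter. In their linear model, ordinary demand and cost shifters identify the changes in both cost and conduct. Corts (1999), however, showed that a conduct parameter can badly mismeasure market power when firms play a repeated game. ACC argue that his critique does not apply to changes in conduct. We show that differencing does not remove the problem. Tacit coordination can fit their pricing equation exactly and be recorded entirely as a cost increase.

We therefore ask what can be learned with no model of conduct. We assume only that conduct is *payoff-based*: firms behave in the same way at two values of the instruments that give them the same profit opportunities. Firms may compete, collude, or fight price wars. They may monitor one another imperfectly, and they need not be in equilibrium.

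Our first result characterizes the variation that identifies costs. A balanced rotation multiplies quantities by a factor and divides prices by the same factor, up to a vertical shift of demand. We prove that these are the only changes in demand that a cost shifter can offset exactly. It follows that a product's cost is identified if and only if some balanced rotation rescales that product. In a mixed logit model with fixed market size, no variation in characteristics, price sensitivity, or rivals' costs is enough.

Balanced rotations can be built from familiar shifters. Suppose that a market has size $N$, that firms keep a share $s$ of the consumer price $y$, and that their common marginal cost $C$ includes a per-unit charge $w$. Profits depend on these variables only through $Ns$ and $NC$. If the price is a smooth function of these two indices, the chain rule gives

$$
C=\frac{\partial y/\partial\log N-\partial y/\partial\log s}{\partial y/\partial w}. \tag{1}
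$$

Without its first term, (1) is the known ratio of ad valorem to per-unit pass-through. The first term corrects for dynamic incentives, because a temporarily larger market raises the temptation to cheat. With linear or constant-elasticity demand, no variation in $s$ is needed.

Our second result allows markets to differ in unobserved costs, demand, histories, and equilibria, with arbitrary dependence among them. Two markets with the same prices and quantities can then have different costs, so there is no supply relation to invert. When a rotation involves one cost, we nevertheless identify the joint distribution of that cost and the market outcome. When it involves many products, we construct market weights under which average cost is the intercept of a linear regression. A retrospective can then apply DiD to costs directly.

Our paper contributes to the literature on identifying market power. Bresnahan (1982), Lau (1982), and Matsumura and Otani (2026) study which demand rotations identify a static conduct parameter. Theorem 1 is the counterpart of their characterization when conduct is left unspecified. Berry and Haile (2014) recover cost shocks without specifying a supply model and show how candidate models can be falsified. Chiang et al. (2025) identify the sum of markup and cost as a flexible function. Puller (2009), Fan and Sullivan (2017), and Miller, Sheu, and Weinberg (2021) recover costs or conduct within specified classes of collusive equilibria. Rosen (2007) and Abito and Chen (2023) obtain bounds under weaker assumptions. Several of these papers allow more general cost functions than we do. To our knowledge, none point identifies cost levels for a class of conduct as broad as ours.

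We also build on several existing ideas. The static tax ratio appears in Delipalla and O'Donnell (2001); see also Adachi and Fabinger (2022). Payoff-based conduct is a weak form of the invariance axiom of Harsanyi and Selten (1988), and Kashaev and Salcedo (2019) use a similar restriction in entry games. Our weights adapt the special-regressor method of Lewbel (2000, 2007). Recovering a distribution one moment at a time follows Beran and Hall (1992).

## 2 Structural Approach under Tacit Coordination

We begin with the linear model. There are $n\ge2$ firms that choose quantities each period, observe past play, and have discount factor $\delta\in(0,1)$. Inverse demand is $P=a-Q/N$ and marginal cost is $C=c+w$. The shifters $(a,w,N)$ are public, bounded, and i.i.d. Let $S=\sqrt N\,(a-C)$ have mean $\bar S$ and be bounded below by $\underline S>0$.

**Proposition 1.** *Suppose that $0\le\kappa<\underline S$ and*

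$$
\kappa\le\frac{4\delta(n-1)\bar S}{(1-\delta)(n+1)^2+4\delta n}.
$$

*Then there is a subgame perfect equilibrium in which, in every period,*

$$
P=c+w+\frac{\kappa}{\sqrt N}+\frac{Q}{nN}. \tag{2}
$$

The proof is in Appendix A. The mechanism is that of Rotemberg and Saloner (1986) and Corts (1999).

With a single demand slope, say $N=1$, Equation (2) is ACC's pricing equation with Cournot conduct $1/n$ and cost $c+\kappa+w$. Their efficiency parameter then equals $\Delta c+\Delta\kappa$. Consider a four-to-three merger with $\delta=0.9$, after which $\underline S=150$ and $\bar S=200$. It can lower cost by 10 and raise $\kappa$ from 0 to 40. With valid instruments and unlimited data, the researcher finds a cost increase of 30 and no coordination.

Equation (2) also suggests a remedy, because variation in $N$ separates $\kappa$ from $c$. The next section shows that this does not depend on linear demand or on the particular equilibrium.

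Some restriction on equilibrium selection is unavoidable. For small $\kappa_0>0$, the same proof supports $\kappa=\kappa_0\sqrt N$. Firms then imitate Cournot competitors with cost $c+\kappa_0+w$ in every state, and no data on prices and quantities can expose them. These firms, however, act differently in states that have the same $S$, and hence the same game up to units. This is the behavior we exclude.

## 3 First Result: Which Demand Shifters Reveal Costs

In this section the researcher knows demand and there are no unobserved shocks. A failure of identification therefore reflects only a lack of the right variation.

### 3.1 Demand and Supply

The state $x\in\mathcal X$ collects all demand shifters. Marginal costs are $C=c+w\in\mathbb R^J$, where $w$ is observed and $c$ is unknown. We treat two cases together.

**Differentiated products.** There are $J\ge2$ products with any fixed ownership, and actions are prices $p\in\mathbb R^J$. Demand $D^x$ is positive and continuously differentiable, with

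$$
\partial_kD^x_j=\partial_jD^x_k>0\qquad\text{for } j\ne k.
$$

This covers mixed logit demand without income effects. The profit from product $j$ is $\pi_j=(p_j-C_j)D_j^x(p)$.

**Homogeneous product.** Here $J=1$, and $n\ge2$ firms with a common cost choose quantities $q_i>0$. Inverse demand $P^x$ is strictly decreasing, and $\pi_i=q_i\,(P^x(Q)-C)$.

An *equivalence* from the game $(x,C)$ to the game $(\hat x,\hat C)$ is a relabeling $h$ of actions such that $\hat\pi_j\circ h=\pi_j$ for every $j$. The relabeling consists of one bijection for each price or quantity, and it need not be continuous. The researcher observes the actions $\sigma(x,w)$ for all $x\in\mathcal X$ and $w\in\mathbb R^J$.

**Definition 1 (Payoff-Based Conduct).** The rule $\sigma$ is *payoff-based at $c$* if $\sigma(\hat x,\hat w)=h(\sigma(x,w))$ whenever $h$ is an equivalence from $(x,c+w)$ to $(\hat x,c+\hat w)$.

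Nash equilibrium, joint profit maximization, profit-weight models, and Stackelberg leadership are all payoff-based when their predictions are unique. The *identified set* consists of all $c$ at which the observed rule is payoff-based.

**Definition 2 (Balanced Rotation).** A pair $(m,b)\in(0,\infty)^J\times\mathbb R^J$ is a *balanced rotation* from $x$ to $\hat x$ if

$$
D^{\hat x}_j(b+p/m)=m_jD^x_j(p)\qquad\text{for all } j \text{ and } p,
$$

where division is componentwise. For a homogeneous product, the condition is $P^{\hat x}(mQ)=b+P^x(Q)/m$. The rotation *rescales product $j$* if $m_j\ne1$.

### 3.2 Identification

The key step is to classify all equivalences.

**Lemma 1 (Rigidity).** *A relabeling $h$ is an equivalence from $(x,C)$ to $(\hat x,\hat C)$ if and only if there is a balanced rotation $(m,b)$ from $x$ to $\hat x$ such that $\hat C=b+C/m$ and $h(p)=b+p/m$. For a homogeneous product, the last condition is $h(q)=mq$.*

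Let $\mathcal J^*$ be the set of products rescaled by some balanced rotation between states in $\mathcal X$. This set depends only on demand.

**Theorem 1 (Identification without a Model of Conduct).** *Suppose that $\sigma$ is payoff-based at the true cost $c^0$ and that $\sigma(x,\cdot)$ is one-to-one for each $x$.*

*(i) The identified set is exactly*

$$
\{c\in\mathbb R^J:\ c_j=c_j^0\ \text{ for all } j\in\mathcal J^*\}.
$$

*(ii) Take any $c$ in this set. Suppose that states $(x,w)$ are i.i.d., past actions are observed, and each stage game has a unique pure Nash equilibrium. At cost $c$, let $G_i$ be the supremum over the support of firm $i$'s one-period gain from deviating from $\sigma$. Let $L_i$ be its expected profit under $\sigma$ minus its expected Nash profit, both finite. If $(1-\delta)G_i\le\delta L_i$ for all $i$, then $\sigma$ is the path of a subgame perfect equilibrium at cost $c$ that uses a payoff-based rule after every history.*

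The proofs are in Appendix A. Part (i) says that each cost is either point identified or unrestricted. Part (ii) says that imposing equilibrium excludes none of the remaining costs at which trigger strategies sustain the observed actions. In the single-slope model of Section 2, such costs fill an interval for every $\delta>0$.

For intuition, rotate demand and adjust the cost shifter until the original outcome returns, up to relabeling. The two games then coincide, so $c_j+\hat w_j=b_j+(c_j+w_j)/m_j$. This equation determines $c_j$ exactly when $m_j\ne1$.

**Linear and log-linear demand.** Any two linear demand curves are related by a balanced rotation with $m=(\hat N/N)^{1/2}$. A single slope therefore never identifies cost, and two slopes always do. ACC show that two slopes identify the level of a conduct parameter. With constant marginal cost, they also make that parameter unnecessary. If demand has a constant elasticity other than $-1$, any proportional shift in demand is a balanced rotation.

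**Discrete choice.** In a mixed logit model with positive price sensitivities, $\sup_pD_j(p)$ equals market size. Every balanced rotation therefore has $m_j=\hat N/N$. If market size is fixed, $\mathcal J^*$ is empty, however much tastes and characteristics vary. Rotations that identify a conduct parameter can thus leave costs unidentified.

**General demand.** Let sales be $N\,d(p/s)$, where $s$ reflects an ad valorem tax, a commission, or the scale of willingness to pay. Varying $N$ while holding $Ns$ fixed is a balanced rotation for every function $d$. The researcher need not know $d$.

## 4 Second Result: Recovering Costs with Unobserved Heterogeneity

The matching argument above compares a market with itself. Actual data come from markets with different unobserved costs and different states of play. We now allow for both, and we no longer assume that demand is known.

### 4.1 Dynamic Competition

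A scalar instrument $M>0$ rotates a group of products that have $K$ costs in total. The group may be one product, all products, or a homogeneous product with one common cost. For these products, define normalized prices, quantities, and costs by

$$
\tilde p=M(p-b),\qquad \tilde q=q/M,\qquad V=M(c+W),\qquad W=w-b.
$$

The vertical demand shift $b$ and the cost shifter $w$ are observed, and either may be zero. The profit from product $j$ is $(\tilde p_j-V_j)\tilde q_j$. Other products keep their original units. The outcome $Y$ collects the normalized prices and quantities.

Each period has three steps.

1. Firms observe a public state $\xi_t$, which includes the costs $c_t$ and the researcher's covariates $X_t$. They also observe an independent uniform lottery.
2. They observe the instruments $Z_t=(M_t,b_t,w_t)$, whose distribution given everything earlier depends only on $X_t$.
3. They receive private signals and act. The market clears, and they receive further signals.

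The distributions of states, signals, and normalized outcomes may depend arbitrarily on earlier states, signals, normalized actions and outcomes, and values of $V$. Neither they nor the feasible normalized actions otherwise depend on the instruments. Thus $M_t$ is a balanced rotation, and it carries no separate news about the future once $X_t$ is known. In the tax example, $X_t$ includes $N_ts_t$. All spaces are standard Borel, and expected discounted profits are well defined.

A strategy is *payoff-based* if its normalized actions depend on current and past instruments only through current and past values of $V$. It may depend on everything else the firm observes, including $c_t$. Such strategies imply the following restriction, in which we suppress conditioning on $X$.

**Assumption 1 (Exclusion).** $Y=\Phi(V,\eta)$ for an unknown measurable function $\Phi$. The unobservable $\eta$ takes values in an arbitrary space, includes $c$, and is independent of $(M,W)$.

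**Proposition 2.** *(i) If firms use payoff-based strategies, in equilibrium or not, then Assumption 1 holds in every period.*

*(ii) For every Nash equilibrium of the dynamic game, there is a payoff-based Nash equilibrium with the same distribution of the path $(\xi_t,V_t,Y_t)_{t\ge0}$, and hence of profits.*

The proof is in Appendix B. By part (ii), the restriction excludes no degree of collusion. It only prevents firms from using the instruments as a coordination device. In particular, if the most profitable equilibrium has a unique outcome distribution, that distribution satisfies Assumption 1.

**Assumption 2 (Instrument Variation).** $(M,W)$ takes values in $\mathcal M\times B$ and has a positive density $f$ there. The set $\mathcal M$ is an open interval with compact closure in $(0,\infty)$, and $B\subseteq\mathbb R^K$ is a product of open intervals.

The interval $\mathcal M$ can be arbitrarily short, and observations outside $\mathcal M\times B$ can be discarded. An object is *identified* if it is the same in all models that satisfy the stated assumptions and generate the observed distribution of $(Y,M,W)$.

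### 4.2 One Rotated Cost

Let $K=1$. This covers a market-level model such as ACC's. It also covers a differentiated product that can be rotated on its own.

A market whose outcome never responds to $V$ reveals nothing about its cost, so we need a relevance condition. Call a set $A$ of outcomes *avoidable* if

$$
\operatorname*{ess\,inf}_{w\in B}\ \Pr(Y\in A\mid M=m,W=w)=0\qquad\text{for almost every } m.
$$

This condition involves only observables. If the lowest values of $W$ put the normalized price below some threshold and the highest values put it above, then two avoidable sets cover all outcomes. If the price diverges in probability as $W$ grows, then every bounded set is avoidable.

**Theorem 2 (Distribution of Costs).** *Suppose that Assumptions 1 and 2 hold with $K=1$, and that $\mathbb E\,e^{\epsilon|c|}<\infty$ for some $\epsilon>0$.*

*(i) Let $g$ be bounded and measurable, and let $\psi$ be continuously differentiable with compact support in $\mathcal M\times B$. Define*

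$$
\rho(\eta)=-\iint g\big(\Phi(m(c+w),\eta)\big)\,\psi_w(m,w)\,dm\,dw.
$$

*If $\mathbb E\rho\neq0$, then*

$$
\frac{\mathbb E\,[\,g(Y)(M\psi_m-W\psi_w)/f\,]}{\mathbb E\,[\,g(Y)\,\psi_w/f\,]}=\frac{\mathbb E[c\,\rho]}{\mathbb E[\rho]}, \tag{3}
$$

*where subscripts denote partial derivatives, and these derivatives and $f$ are evaluated at $(M,W)$.*

*(ii) If $A$ is avoidable, the joint distribution of $(c,Y,M,W)$ on the event $\{Y\in A\}$ is identified. If countably many avoidable sets cover all outcomes, the entire joint distribution is identified.*

The proof is in Appendix B. Part (i) extends Equation (1) to heterogeneous markets and needs only local variation. When $\psi\ge0$ and $g(Y)$ increases with $V$, the weights $\rho$ are nonnegative. The estimand is then an average of costs weighted by pass-through, analogous to a local average treatment effect (Imbens and Angrist, 1994).

Part (ii) removes the weights and requires neither monotonicity nor continuity of $\Phi$. It also identifies the distribution of the markup $(\tilde p-V)/M$. The idea is that a rotation moves each market's normalized cost at a speed proportional to its marginal cost, whereas the cost shifter moves all markets equally. Comparing the two movements recovers each conditional moment of cost from the previous one.

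### 4.3 Many Rotated Costs

Market size and taxes usually rotate all products at once. There is then one rotation for $K$ costs, and the response of each price mixes them all. We separate them by reweighting markets.

Call a set $A$ of outcomes *interior* if $\Pr(Y\in A)>0$ and one of the following holds.

- (a) There is a compact set $B_0\subset B$ with $\Pr(Y\in A,\ W\notin B_0)=0$.
- (b) $B=\mathbb R^K$, and $\iint e^{\epsilon|w|}\Pr(Y\in A\mid m,w)\,dm\,dw<\infty$ for some $\epsilon>0$.

Both conditions say that extreme cost shifters push outcomes out of $A$, and both involve only observables. Define the market weights

$$
\omega=\frac{M^K\,\mathbf 1\{Y\in A\}}{f(W\mid M)}.
$$

Let $\Pr_A$ and $\mathbb E_A$ refer to the population reweighted by $\omega/\mathbb E\omega$.

**Theorem 3 (Reweighting).** *Suppose that Assumptions 1 and 2 hold and that $A$ is interior. Then $0<\mathbb E\omega<\infty$, and:*

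*(i) Under $\Pr_A$, the instrument $M$ is independent of $(c,V,Y)$. Consequently,*

$$
\mathbb E_A[-W\mid Y,M]=\mathbb E_A[c\mid Y]-\frac1M\,\mathbb E_A[V\mid Y]. \tag{4}
$$

*(ii) The distributions of $(c,Y)$ and of $(V,Y)$ under $\Pr_A$ are identified.*

*(iii) If $V$ is some unknown function of $Y$ on $\{Y\in A\}$, then $c=\mathbb E_A[V\mid Y]/M-W$ in almost every market with $Y\in A$.*

*(iv) If $B$ is bounded, let $r_m=|B|^{-1}\int_B\Pr(Y\in A\mid m,w)\,dw$. For almost every $m$ and every Borel set $E$,*

$$
\Pr(c\in E)\ge r_m\Pr\nolimits_A(c\in E).
$$

The proof is in Appendix B. Selecting markets by their outcomes ordinarily invalidates an instrument. The weights make the cost shifter uniformly distributed, so that a rotation changes the value of $W$ at which a market reaches a given outcome but not which markets reach it.

By (4), the weighted regression of $-W_j$ on a constant and $1/M$ has intercept $\mathbb E_Ac_j$. This is an average of product $j$'s own cost with nonnegative weights, whatever the cross-product pass-through. Suppose that (a) holds, markets are sampled independently, and $f(w\mid m)$ is known and bounded away from zero on $\mathcal M\times B_0$. The sample intercept is then a smooth function of means of bounded variables, so it is asymptotically normal at the parametric rate. Part (i) is also testable, since $Y$ must be independent of $M$ after reweighting.

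Part (iii) covers the invertible supply relations used in static models, and it recovers costs market by market. Part (iv) needs no invertibility. It implies that the weighted and unweighted distributions of cost differ by at most $1-r_m$ in total variation. If $0\le c_j\le\bar c$, it also gives

$$
r_m\,\mathbb E_Ac_j\ \le\ \mathbb Ec_j\ \le\ r_m\,\mathbb E_Ac_j+(1-r_m)\,\bar c. \tag{5}
$$

**Returns to scale.** Suppose that $b=0$ and that total cost is $(c_j+w_j)q_j^\gamma$ for an unknown constant $\gamma>0$. Profit is then $\tilde p_j\tilde q_j-V_j\tilde q_j^{\gamma}$ with $V=M^\gamma(c+W)$, so the results apply with $M^\gamma$ in place of $M$. For an interior set $A$, Equation (B.3) shows that $m^{\gamma K}\int_B\Pr(Y\in A\mid m,w)\,dw$ is a positive constant. This identifies $\gamma$.

**Persistent instruments.** Only a component of the instruments must be transitory, and the researcher need not observe it separately. Let $z_t=(\log M_t,W_t)=\zeta_t+e_t$ and $\zeta_{t+1}=\Lambda\zeta_t+\nu_{t+1}$, where firms observe $\zeta_t$. Suppose that $\Lambda$ is known and invertible, and that $e$ and $\nu$ have known nondegenerate Gaussian distributions, independent of each other and of the past. Then $\Lambda^{-1}z_{t+1}$ equals $\zeta_t$ plus Gaussian noise that is independent of $(Y_t,z_t,\zeta_t)$. Dividing characteristic functions recovers the distribution of $(Y_t,z_t,\zeta_t)$, so $\zeta_t$ can be treated as a covariate.

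## 5 Implications for Merger Retrospectives

ACC show that parallel trends in costs and demand need not carry over to prices when conduct differs across markets. Our results let the researcher work with costs themselves. Let $T$ indicate a treated market, and let $c_t(1)$ and $c_t(0)$ denote its cost with and without the merger.

**Corollary 1 (Merger Efficiencies).** *Suppose that the conditions of Theorem 2 hold for treated and control markets, both before and after the merger, with countably many avoidable sets covering all outcomes. Suppose that the merger affects neither pre-merger costs nor control-market costs, and that $\mathbb E[c_{\rm post}(0)-c_{\rm pre}(0)\mid T]$ does not depend on $T$. Then the average effect on cost is identified:*

$$
\mathbb E[c_{\rm post}(1)-c_{\rm post}(0)\mid T=1]=\mathbb E[c_{\rm post}-c_{\rm pre}\mid T=1]-\mathbb E[c_{\rm post}-c_{\rm pre}\mid T=0].
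$$

Theorem 2 identifies the four means on the right, and the equality is the usual DiD identity. Nothing links conduct across the four groups. The merger may create a cartel or destroy one, and control markets may compete differently from treated markets. With a market-wide rotation of many products, applying (5) to each group bounds the effect for each product.

The same results measure market power. The distribution of markups is identified before and after the merger. In the linear model, so is the distribution of the conduct index $N(P-C)/Q$, which can be compared with the Cournot value $1/n$. Given any credible estimate of the merger's price effect, subtracting the cost effect gives its effect on markups.

ACC estimate that the Southwest–AirTran merger raised marginal cost, and they find no savings in three other mergers. Our results do not show that these findings are wrong. They show that, with a single demand slope, such findings cannot be distinguished from cost savings accompanied by more coordination. They also specify the variation that would distinguish the two.

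## 6 Conclusion

This paper characterizes when marginal costs can be separated from markups without a model of competition. Under payoff-based conduct, balanced rotations of demand are necessary and sufficient. Under support conditions that can be checked in the data, they remain sufficient when demand is unknown and markets differ in arbitrary unobserved ways.

The approach moves the burden of assumptions from conduct to the research design. It requires cost shifters measured in known units, costs that are commonly known among firms, and a constant or constant-elasticity marginal cost. It also requires variation in the instruments that is not news about the future. Identification with privately known costs, and inference with few treated markets, remain open.

## References

Abito, J. M., and C. Chen. 2023. "A Partial Identification Framework for Dynamic Games." *International Journal of Industrial Organization* 87.

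Adachi, T., and M. Fabinger. 2022. "Pass-Through, Welfare, and Incidence under Imperfect Competition." *Journal of Public Economics* 211.

Aryal, G., A. Chattopadhyaya, and F. Ciliberto. 2025. "Bridging Quasi-Experimental and Structural Approaches for Robust Evaluation of US Airline Mergers." arXiv:2503.15785.

Beran, R., and P. Hall. 1992. "Estimating Coefficient Distributions in Random Coefficient Regressions." *Annals of Statistics* 20.

Berry, S., and P. Haile. 2014. "Identification in Differentiated Products Markets Using Market Level Data." *Econometrica* 82.

Bresnahan, T. 1982. "The Oligopoly Solution Concept Is Identified." *Economics Letters* 10.

Chiang, H., J. Collison, L. Magnolfi, and C. Sullivan. 2025. "Enhancing the Merger Simulation Toolkit with ML/AI." arXiv:2506.05225.

Corts, K. 1999. "Conduct Parameters and the Measurement of Market Power." *Journal of Econometrics* 88.

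Delipalla, S., and O. O'Donnell. 2001. "Estimating Tax Incidence, Market Power and Market Conduct: The European Cigarette Industry." *International Journal of Industrial Organization* 19.

Fan, Y., and C. Sullivan. 2017. "Measuring Competition with a Flexible Supply Model." Working paper.

Harsanyi, J., and R. Selten. 1988. *A General Theory of Equilibrium Selection in Games.* MIT Press.

Imbens, G., and J. Angrist. 1994. "Identification and Estimation of Local Average Treatment Effects." *Econometrica* 62.

Kashaev, N., and B. Salcedo. 2019. "Discerning Solution Concepts." arXiv:1909.09320.

Lau, L. 1982. "On Identifying the Degree of Competitiveness from Industry Price and Output Data." *Economics Letters* 10.

Lewbel, A. 2000. "Semiparametric Qualitative Response Model Estimation with Unknown Heteroscedasticity or Instrumental Variables." *Journal of Econometrics* 97.

Lewbel, A. 2007. "Endogenous Selection or Treatment Model Estimation." *Journal of Econometrics* 141.

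Matsumura, Y., and S. Otani. 2026. "Revisiting the Identification of the Conduct Parameter in Homogeneous Goods Markets." arXiv:2410.16998.

Miller, N., G. Sheu, and M. Weinberg. 2021. "Oligopolistic Price Leadership and Mergers: The United States Beer Industry." *American Economic Review* 111.

Miller, N., and M. Weinberg. 2017. "Understanding the Price Effects of the MillerCoors Joint Venture." *Econometrica* 85.

Puller, S. 2009. "Estimation of Competitive Conduct When Firms Are Efficiently Colluding: Addressing the Corts Critique." *Applied Economics Letters* 16.

Rosen, A. 2007. "Identification and Estimation of Firms' Marginal Cost Functions with Incomplete Knowledge of Strategic Behavior." cemmap Working Paper CWP03/07.

Rotemberg, J., and G. Saloner. 1986. "A Supergame-Theoretic Model of Price Wars during Booms." *American Economic Review* 76.

Williamson, O. 1968. "Economies as an Antitrust Defense: The Welfare Tradeoffs." *American Economic Review* 58.

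# Appendix

## A Proofs for Sections 2 and 3

**Proof of Proposition 1.** Let $u_i=q_i/\sqrt N$, so that firm $i$ earns $u_i(S-\sum_ku_k)$. Each firm plays $u=(S-\kappa)/(n+1)$ until someone deviates. After a deviation, all firms play the Cournot quantity $S/(n+1)$ forever.

On the path, the best one-period response is $(S-(n-1)u)/2=u+\kappa/2$, which gains $\kappa^2/4$. Profit on the path is $(S-\kappa)(S+n\kappa)/(n+1)^2$, and Cournot profit is $S^2/(n+1)^2$. No deviation is profitable if

$$
(1-\delta)\frac{\kappa^2}{4}\le\delta\,\frac{(n-1)\kappa\bar S-n\kappa^2}{(n+1)^2},
$$

which follows from the stated bound. Finally, $\sqrt N(P-C)=S-nu=\kappa+u$ and $u=Q/(n\sqrt N)$, which gives (2). ∎

**Proof of Lemma 1.** Substitution shows that the stated relabelings are equivalences. For the converse, let $h$ be an equivalence. We begin with differentiated products and write $D=D^x$ and $\hat D=D^{\hat x}$. Then

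$$
(h_j(p_j)-\hat C_j)\,\hat D_j(h(p))=(p_j-C_j)\,D_j(p). \tag{A.1}
$$

Because demand is positive, $h_j(p_j)-\hat C_j$ has the sign of $p_j-C_j$. In particular, $h_j(C_j)=\hat C_j$.

*Step 1: Smoothness.* Fix $k\ne j$ and all prices other than $p_j$, with $p_k>C_k$. The functions $\alpha(t)=\pi_k(t,p_{-j})$ and $\beta(t)=\hat\pi_k(t,h_{-j}(p_{-j}))$ are continuously differentiable with positive derivatives, and $\beta\circ h_j=\alpha$. Hence $h_j=\beta^{-1}\circ\alpha$ is continuously differentiable with $h_j'>0$.

*Step 2: Symmetry.* Define $g_j(t)=(t-C_j)/(h_j(t)-\hat C_j)$ for $t\neq C_j$, and $g_j(C_j)=1/h_j'(C_j)$. This function is positive and continuous. By (A.1) and continuity,

$$
\hat D_j(h(p))=g_j(p_j)\,D_j(p)\qquad\text{for all }p. \tag{A.2}
$$

Differentiating in $p_k$ and multiplying by $h_j'(p_j)$ gives

$$
\partial_k\hat D_j(h(p))\,h_j'(p_j)\,h_k'(p_k)=g_j(p_j)\,h_j'(p_j)\,\partial_kD_j(p).
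$$

The left side is symmetric in $j$ and $k$, and $\partial_kD_j=\partial_jD_k>0$. Therefore $g_j(p_j)h_j'(p_j)=g_k(p_k)h_k'(p_k)$ for all $p_j$ and $p_k$. Setting $p_k=C_k$ gives $g_jh_j'\equiv1$.

*Step 3: Linearity.* Step 2 says that $(t-C_j)h_j'(t)=h_j(t)-\hat C_j$. Hence $1/g_j$ has zero derivative for $t\ne C_j$. By continuity, $g_j$ is a constant $m_j>0$. With $b=\hat C-C/m$, we obtain $h(p)=b+p/m$, and (A.2) is the definition of a balanced rotation.

*Homogeneous product.* Write $P=P^x$ and $\hat P=P^{\hat x}$. An equivalence satisfies

$$
h_i(q_i)\Big(\hat P\big(\textstyle\sum_kh_k(q_k)\big)-\hat C\Big)=q_i\,(P(Q)-C).
$$

Whenever $P(Q)\ne C$, the ratio $h_i(q_i)/q_i$ is therefore the same for all firms. At most one $Q$ solves $P(Q)=C$. Given any two outputs of firm $i$, choose its rivals' outputs so that neither total is that solution. Firm $i$'s two ratios then equal the same rival ratio. All ratios thus equal one constant $m>0$, and $m(\hat P(mQ)-\hat C)=P(Q)-C$. This is a balanced rotation with $b=\hat C-C/m$. ∎

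**Proof of Theorem 1.** (i) Let $h_{m,b}$ be the relabeling that Lemma 1 associates with a balanced rotation. It does not depend on costs. By the lemma, $\sigma$ is payoff-based at $c$ if and only if

$$
\sigma\big(\hat x,\ b+(c+w)/m-c\big)=h_{m,b}\big(\sigma(x,w)\big) \tag{A.3}
$$

for all $x$, $\hat x$, and $w$, and every balanced rotation $(m,b)$ from $x$ to $\hat x$.

Equation (A.3) holds at $c^0$, and its right side does not involve $c$. Because $\sigma(\hat x,\cdot)$ is one-to-one, it holds at $c$ if and only if $(1/m_j-1)(c_j-c_j^0)=0$ for every $j$. Imposing this for all balanced rotations gives the stated set.

(ii) Firms follow $\sigma$ until someone deviates, and play the stage Nash equilibrium thereafter. A deviation from the path gains at most $G_i$ and loses $\delta L_i/(1-\delta)$, so it is unprofitable. During the punishment, every firm plays a static best response and cannot affect future play. The profile is therefore subgame perfect.

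The rule $\sigma$ is payoff-based at $c$ by part (i). An equivalence preserves each firm's profit and relabels its actions bijectively, so it maps Nash equilibria to Nash equilibria. By uniqueness, the punishment rule is also payoff-based. ∎

## B Proofs for Section 4

**Proof of Proposition 2.** (i) Let $\eta$ contain everything realized before $Z_t$, together with independent uniform variables that generate the random moves in step 3 of period $t$. Then $\eta$ is independent of $Z_t$ given $X_t$. In step 3, nature and the firms use $Z_t$ only through $V_t$. Hence $Y_t$ is a measurable function of $(V_t,\eta)$.

(ii) Split the period-$t$ lottery into two independent uniform variables, $\ell_t'$ and $\ell_t''$. Use $\ell_t''$ to draw artificial instruments $Z_t^\circ$ from the conditional distribution of $Z_t$ given $(X_t,c_t,V_t)$. Then $Z_t^\circ$ implies the same $V_t$ as $Z_t$ almost surely. Given earlier periods and $(\xi_t,\ell_t')$, it also has the same distribution as $Z_t$.

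Let each firm take the normalized action that the original equilibrium prescribes when the lotteries are $\ell'$ and the instruments are $Z^\circ$. These strategies use the true instruments only through $V$, so they are payoff-based. By induction on $t$, play with $(\ell',Z^\circ)$ in place of the lotteries and instruments has the same distribution as the original play.

A deviating firm also observes $(Z_t,\ell_t'')$. Given earlier periods and $(\xi_t,\ell_t',Z_t^\circ)$, the distribution of this pair depends only on $(X_t,c_t,Z_t^\circ)$. The pair has no further effect on rivals, nature, or profits. The firm could therefore simulate it privately in the original game. Any profitable deviation from the new profile would give a profitable deviation from the original equilibrium. ∎

**Proof of Theorem 2.** *Step 1: An identity for each market.* Fix $\eta$ and extend $\psi$ by zero. Substitute $w=v/m-c$, so that $dw=dv/m$ and

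$$
\frac{d}{dm}\,\psi(m,\,v/m-c)=\frac{m\psi_m-(c+w)\psi_w}{m}.
$$

Because $\psi$ has compact support,

$$
\begin{aligned}
&\iint g\big(\Phi(m(c+w),\eta)\big)\,\big[m\psi_m-(c+w)\psi_w\big]\,dm\,dw\\
&\qquad=\int g(\Phi(v,\eta))\int\frac{d}{dm}\psi(m,\,v/m-c)\,dm\,dv=0.
\end{aligned} \tag{B.1}
$$

Define $n_k(m,w)=\mathbb E\big[c^kg(\Phi(m(c+w),\eta))\big]$. This function is bounded, and by Assumption 1 it is a version of $\mathbb E[c^kg(Y)\mid m,w]$. Multiply (B.1) by $c^k$ and take expectations. Fubini's theorem applies because all moments of $c$ are finite, and it gives

$$
\iint n_{k+1}\,\psi_w\,dm\,dw=\iint n_k\,(m\psi_m-w\psi_w)\,dm\,dw,\qquad k\ge0. \tag{B.2}
$$

For $k=0$, the left side is $-\mathbb E[c\rho]$ and the right side is the numerator on the left of (3). The corresponding denominator is $\iint n_0\psi_w=-\mathbb E\rho$. This proves (i).

*Step 2: Moments.* Let $g$ be the indicator of a Borel set $A'\subseteq A$. Consider two models that generate the same data, with functions $n_k$ and $\hat n_k$. We show by induction that $n_k=\hat n_k$ almost everywhere. This holds for $k=0$ because $n_0$ is observed.

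Suppose that it holds for $k$, and let $\Delta=n_{k+1}-\hat n_{k+1}$. By (B.2), the weak derivative of $\Delta$ in $w$ is zero on the rectangle $\mathcal M\times B$. Hence $\Delta$ equals a function of $m$ alone, almost everywhere. The Cauchy–Schwarz inequality, applied in each model, gives a finite constant $H_k$ such that

$$
|\Delta(m)|\le H_k\,\Pr(Y\in A\mid m,w)^{1/2}\qquad\text{for almost every }(m,w).
$$

Since $A$ is avoidable, taking the essential infimum over $w$ gives $\Delta=0$.

*Step 3: Distributions.* For a Borel set $E\subseteq\mathcal M\times B$, consider the finite measure $\Pr(c\in\cdot\,,\ Y\in A',\ (M,W)\in E)$. Its $k$th moment is $\iint_En_kf$, which is the same in both models. It has a finite exponential moment, so its moments determine it. Varying $A'$ and $E$ determines the joint distribution on $\{Y\in A\}$. Subsets of avoidable sets are avoidable, so a countable cover can be made disjoint. Summing over it proves the last claim. ∎

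**Proof of Theorem 3.** Let $\mu$ be the product of the distribution of $\eta$ and Lebesgue measure on $v\in\mathbb R^K$. Define

$$
\Omega_m=\{(\eta,v):\ \Phi(v,\eta)\in A,\ \ v/m-c\in B\}.
$$

For measurable $\phi\ge0$, Assumption 1 and the substitution $v=m(c+w)$ give

$$
\begin{aligned}
\mathbb E[\omega\,\phi(\eta,V)\mid M=m]
&=m^K\int_B\mathbb E\big[\mathbf 1\{\Phi(m(c+w),\eta)\in A\}\,\phi(\eta,m(c+w))\big]\,dw\\
&=\int_{\Omega_m}\phi\,d\mu .
\end{aligned}
$$

*Step 1: The set $\Omega_m$ does not depend on $m$.* Under condition (b) this is immediate, because $B=\mathbb R^K$. Under condition (a), there is a set $\mathcal M_0\subseteq\mathcal M$ of full measure with the following property: for $m\in\mathcal M_0$, we have $v/m-c\in B_0$ at $\mu$-almost every point of $\Omega_m$.

Choose $R$ and $\varepsilon>0$ such that $B_0$ lies in the ball of radius $R$ and its $\varepsilon$-neighborhood lies in $B$. Fix $L>0$. If $|c|\le L$ and $v/m-c\in B_0$, then

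$$
|v/m'-v/m|\le(L+R)\,|m/m'-1|<\varepsilon
$$

for every $m'\in\mathcal M$ with $|m-m'|<\varepsilon\inf\mathcal M/(L+R)$. It follows that $v/m'-c\in B$.

Thus, for $m,m'\in\mathcal M_0$ this close, each of $\Omega_m$ and $\Omega_{m'}$ contains the other on $\{|c|\le L\}$, up to a null set. Since $\mathcal M_0$ is dense in an interval, any two of its points are joined by finitely many such steps. Letting $L\to\infty$ through the integers shows that every $\Omega_m$ with $m\in\mathcal M_0$ equals one set $\Omega$, up to a null set.

In both cases, for almost every $m$,

$$
\mathbb E[\omega\,\phi(\eta,V)\mid M=m]=\int_\Omega\phi\,d\mu. \tag{B.3}
$$

*Step 2: Integrability.* Under either condition, there is an $\epsilon>0$ such that, for almost every $m$,

$$
\int_\Omega e^{\epsilon|v/m-c|}\,d\mu=m^K\int_Be^{\epsilon|w|}\Pr(Y\in A\mid m,w)\,dw<\infty .
$$

Hence $\mathbb E\omega=\mu(\Omega)$ is finite, and it is positive because $\Pr(Y\in A)>0$. Both $v$ and $c$ are linear combinations of $v/m-c$ at two distinct values of $m$. By the Cauchy–Schwarz inequality, $|V|$ and $|c|$ have finite exponential moments of some positive order under $\Pr_A$.

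*Step 3: Part (i).* By (B.3), the distribution of $(\eta,V)$ given $M=m$ under $\Pr_A$ is $\mu$ restricted to $\Omega$ and normalized. It does not depend on $m$. Since $(c,V,Y)$ is a function of $(\eta,V)$, it is independent of $M$. Equation (4) follows from $-W=c-V/M$.

*Step 4: Part (ii).* For a Borel set $A'$ and a multi-index $\alpha$, part (i) gives

$$
\mathbb E_A[\mathbf 1\{Y\in A'\}\,W^\alpha\mid M=m]=\mathbb E_A[\mathbf 1\{Y\in A'\}\,(V/m-c)^\alpha].
$$

The left side is observed for almost every $m$. The right side is a polynomial in $1/m$, so its coefficients are identified. Its constant term is $\mathbb E_A[\mathbf 1\{Y\in A'\}(-c)^\alpha]$, and the coefficient on $m^{-|\alpha|}$ is $\mathbb E_A[\mathbf 1\{Y\in A'\}V^\alpha]$. By Step 2, these moments determine the distributions of $c$ and of $V$ on $\{Y\in A'\}$. Varying $A'$ proves (ii).

*Step 5: Parts (iii) and (iv).* If $V$ is a function of $Y$ on $\{Y\in A\}$, then $V=\mathbb E_A[V\mid Y]$ almost surely under $\Pr_A$, and this function is identified by (ii). Because $\omega>0$ on $\{Y\in A\}$, the equality also holds almost surely on that event in the original population. Then $c=V/M-W$ gives (iii).

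Finally, applying (B.3) with $\phi=1$ and with $\phi=\mathbf 1\{c\in E\}$ gives

$$
\mu(\Omega)=m^K|B|\,r_m,\qquad \mu(\Omega)\Pr\nolimits_A(c\in E)\le m^K|B|\,\Pr(c\in E).
$$

Dividing the inequality by $m^K|B|$ proves (iv). ∎
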